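\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\title{Solving symmetric water filling games\\ by completing squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the symmetric water filling game, in which any number of
users with arbitrary positive power budgets face the same noise levels
and the same crosstalk coefficient $g\in(0,1)$. Altman, Avrachenkov
and Garnaev showed, by a successive reduction of the game, that its
Nash equilibrium is unique and can be written in closed form. We give
a short self-contained proof of their theorem. The equilibria are known
to be the minimizers of a quadratic function. We write this function
as a sum of squares and observe that all the squares can be minimized
at once, each by an ordinary single user water filling. This gives
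existence, uniqueness and the closed form in one step, with no analysis
of which users are active on which channels.
\end{abstract}

\noindent{\bf Key-words:} power control, symmetric water filling game,
Nash equilibrium, closed form solution, sum of squares

\section{Introduction}

A transmitter in a wireless or DSL network has a limited power budget
to spread over frequency bands or time slots. If it is alone, its rate
is maximized by water filling \cite{CT91}. If several transmitters
share the medium and treat each other's signals as noise, then each of
them water fills against the others, and one obtains the water filling
game, or Gaussian interference game \cite{YGC02}. Altman, Avrachenkov
and Garnaev \cite{AAG07} (see also \cite{AAG11}) studied the symmetric
case, where the users differ only in their budgets and the crosstalk
coefficient is a constant $g\in(0,1)$. Their main theorem
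\cite[Theorem~5, with Lemma~4 and Section~7]{AAG07} says that this game
has exactly one Nash equilibrium, which explicit formulas deliver after
finitely many operations. Their proof expresses the strategies through
the Lagrange multipliers, separately for each set of active users. It
then orders the multipliers, compares games with different numbers of
users, transforms the power constraints into a triangular non-linear
system, and solves this system by induction over the users. We know of
no other derivation of the closed form that covers all $g\in(0,1)$.

Here we replace all of these steps by one algebraic identity. We start
from the observation of Luo and Pang \cite{LP06} that under symmetric
crosstalk the users minimize a common quadratic function. In our game
this function is strictly convex, so their observation already gives
existence and uniqueness, though not a formula. We also use the known
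fact that water filling is a Euclidean projection \cite{SPB08}. Both
facts are reproved below in a few lines. Our contribution is to notice
that the classical completion of squares, carried out in the order of
the budgets, splits the {\it constrained} minimization into independent
single user problems. The equilibrium is then an explicit linear
combination of single user water fillings with modified budgets.

Modified budgets have appeared in neighbouring models. Caldentey and
Haugh \cite{CH24} describe the markets served by each firm in a
multimarket Cournot game by means of ``augmented budgets'', a term we
borrow. When the budgets bind, the first order conditions of that game
correspond to ours with $g=1/2$. (We rely on the abstract of
\cite{CH24} and make no claim about its method of proof.) For $g=1$,
our formula has the shape of the serial cost sharing rule of Moulin and
Shenker \cite{MS92}. Equilibria with nested supports are also known in
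routing games on parallel links \cite{BL18} and in the allocation game
of \cite{SGM26}.

Section~\ref{sec:single} treats one user and Section~\ref{sec:game}
introduces the game. Section~\ref{sec:squares} contains the identity,
and the proof is finished in Section~\ref{sec:main}. In
Section~\ref{sec:closed} we translate the result into the notation of
\cite{AAG07}, to confirm that it contains their whole statement.
Section~\ref{sec:numeric} revisits their numerical examples.

\section{Single decision maker}
\label{sec:single}

There are $n$ channels, with weights $\pi_i>0$ and noise levels
$0<N_1\le\ldots\le N_n$. Let $N=(N_1,\ldots,N_n)$ and
$\|x\|^2=\sum_i\pi_ix_i^2$. Inequalities between vectors are understood
coordinatewise. A user with budget $P>0$ has the strategy set
$$
S(P)=\Bigl\{x\in\mathbb{R}^n:\ x\ge0,\ \sum_{i=1}^n\pi_ix_i=P\Bigr\}.
$$

We need only the standard Kuhn--Tucker condition. A differentiable
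convex function $f$ on a product of such sets is minimal at
$x=(x^1,\ldots,x^L)$ if and only if, for every $j$,
\begin{equation}
\label{eq:KT}
x^j \mbox{ is positive only on channels $i$ that minimize }
\frac{1}{\pi_i}\frac{\partial f}{\partial x^j_i}(x).
\end{equation}
Indeed, $x$ minimizes $f$ exactly when it minimizes the linearization
of $f$ at $x$, and a linear cost is minimal exactly when each budget is
spent on its cheapest channels.

Define the water level $t(P)$ and the water filling vector $F(P)$ by
\begin{equation}
\label{eq:WF}
t(P)=\min_{1\le k\le n}
\frac{P+\sum_{i=1}^k\pi_iN_i}{\sum_{i=1}^k\pi_i},
\qquad F_i(P)=[t(P)-N_i]_+ .
\end{equation}
Both are clearly non-decreasing in $P$.

\begin{Lemma}
\label{lem:single}
Let $P>0$ and $W(t)=\sum_i\pi_i[t-N_i]_+$. Then $t(P)$ is the only root
of $W(t)=P$, and $F(P)$ is the only minimizer of $\|N+x\|^2$ over
$x\in S(P)$.
\end{Lemma}

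{\it Proof.} As the $N_i$ are sorted,
$W(t)=\max_{0\le k\le n}\sum_{i=1}^k\pi_i(t-N_i)$. So $W(t)=P$ means
that $t$ exceeds none of the fractions in (\ref{eq:WF}) and equals one
of them, that is, $t=t(P)$. In particular, $F(P)\in S(P)$. The number
$N_i+F_i(P)=\max\{N_i,t(P)\}$ takes its least value $t(P)$ whenever
$F_i(P)>0$, so (\ref{eq:KT}) holds. The minimizer is unique by strict
convexity. \hfill$\Box$

\section{Symmetric water filling game}
\label{sec:game}

Now there are $L$ users, numbered so that their budgets satisfy
$\bar T^1\ge\ldots\ge\bar T^L>0$, and $g\in(0,1)$ is fixed. User $j$
selects $T^j\in S(\bar T^j)$ and receives
$$
v^j(T)=\sum_{i=1}^n\pi_i\ln\Bigl(1+
\frac{T^j_i}{N_i+g\sum_{k\ne j}T^k_i}\Bigr).
$$
Let $\mathcal S=S(\bar T^1)\times\ldots\times S(\bar T^L)$. A profile
$T=(T^1,\ldots,T^L)\in\mathcal S$ is a Nash equilibrium if no user can
raise its payoff by changing only its own strategy. This is the game of
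\cite{AAG07}, where $N_i$ is written $N^0_i$.

The next lemma is the observation of \cite{LP06} in our setting.

\begin{Lemma}
\label{lem:potential}
The Nash equilibria are exactly the minimizers over $\mathcal S$ of
$$
\Phi(T)=\frac{1}{1-g}\Bigl\|N+g\sum_{k=1}^LT^k\Bigr\|^2
+g\sum_{k=1}^L\|T^k\|^2 .
$$
\end{Lemma}

{\it Proof.} The function $-v^j$ is convex in $T^j$, and $\Phi$ is
convex in $T$. With $Y^j_i=N_i+T^j_i+g\sum_{k\ne j}T^k_i>0$ we have
$$
\frac{1}{\pi_i}\frac{\partial(-v^j)}{\partial T^j_i}=-\frac{1}{Y^j_i},
\qquad
\frac{1}{\pi_i}\frac{\partial\Phi}{\partial T^j_i}
=\frac{2g}{1-g}\,Y^j_i .
$$
Both expressions are strictly increasing in $Y^j_i$. By (\ref{eq:KT}),
being an equilibrium and minimizing $\Phi$ therefore mean the same
thing: each $T^j$ is positive only on channels $i$ that minimize
$Y^j_i$. \hfill$\Box$

\section{A sum of squares approach to the game}
\label{sec:squares}

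Put $c_r=1+(r-1)g$ for $r=0,\ldots,L$, so that $c_0=1-g>0$ and
$c_r=c_{r-1}+g$. Introduce the new variables
\begin{equation}
\label{eq:U}
U^r=c_rT^r+g\sum_{k>r}T^k,\qquad r=1,\ldots,L.
\end{equation}
With $T^{L+1}=U^{L+1}=0$, subtraction gives
$U^r-U^{r+1}=c_r(T^r-T^{r+1})$. So (\ref{eq:U}) is a linear bijection
of $(\mathbb{R}^n)^L$, with inverse
\begin{equation}
\label{eq:inverse}
T^j=\sum_{r=j}^L\frac{U^r-U^{r+1}}{c_r},\qquad j=1,\ldots,L.
\end{equation}

\begin{Lemma}
\label{lem:squares}
For every $T\in(\mathbb{R}^n)^L$,
$$
\Phi(T)=\frac{\|N\|^2}{c_L}
+\sum_{r=1}^L\frac{g}{c_{r-1}c_r}\,\|N+U^r\|^2 .
$$
\end{Lemma}

{\it Proof.} For any vectors $z$ and $x$,
$$
\frac{\|z+gx\|^2}{c_{r-1}}-\frac{\|z\|^2}{c_r}+g\|x\|^2
=\frac{g}{c_{r-1}c_r}\,\|z+c_rx\|^2 ,
$$
because on both sides $\|z\|^2$, $\sum_i\pi_iz_ix_i$ and $\|x\|^2$ have
the coefficients $g/(c_{r-1}c_r)$, $2g/c_{r-1}$ and $gc_r/c_{r-1}$.
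Let $Z^r=N+g\sum_{k>r}T^k$ and take $z=Z^r$, $x=T^r$. Then
$z+gx=Z^{r-1}$ and $z+c_rx=N+U^r$. Summed over $r=1,\ldots,L$, the left
sides telescope to $\Phi(T)-\|N\|^2/c_L$. \hfill$\Box$

\section{Existence and uniqueness of the equilibrium}
\label{sec:main}

Applying the transformation (\ref{eq:U}) to the budgets, we define the
{\it augmented budgets}
\begin{equation}
\label{eq:P}
P^r=c_r\bar T^r+g\sum_{k>r}\bar T^k,\qquad r=1,\ldots,L.
\end{equation}
We also set $\bar T^{L+1}=P^{L+1}=0$ and $F(0)=0$.

\begin{Theorem}
\label{thm:main}
For $g\in(0,1)$ and $\bar T^1\ge\ldots\ge\bar T^L>0$, the symmetric
water filling game has exactly one Nash equilibrium, namely
\begin{equation}
\label{eq:NE}
T^{j*}=\sum_{r=j}^L\frac{F(P^r)-F(P^{r+1})}{1+(r-1)g},
\qquad j=1,\ldots,L,
\end{equation}
where $F$ and $P^r$ are given by (\ref{eq:WF}) and (\ref{eq:P}).
\end{Theorem}

{\it Proof.} We have $P^r-P^{r+1}=c_r(\bar T^r-\bar T^{r+1})\ge0$.
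Since $F$ is non-decreasing, every term of (\ref{eq:NE}) is
non-negative. Also
$\sum_i\pi_iT^{j*}_i=\sum_{r\ge j}(P^r-P^{r+1})/c_r=\bar T^j$. Hence
$T^*\in\mathcal S$, and by (\ref{eq:inverse}) its new variables are
$U^{r*}=F(P^r)$.

Let $T\in\mathcal S$ be arbitrary. The coefficients in (\ref{eq:U}) are
positive, so $U^r\in S(P^r)$. Lemma~\ref{lem:single} gives
$\|N+U^r\|^2\ge\|N+U^{r*}\|^2$ for each $r$, with equality only if
$U^r=U^{r*}$. By Lemma~\ref{lem:squares}, $\Phi(T)\ge\Phi(T^*)$, with
equality only if $T=T^*$. By Lemma~\ref{lem:potential}, $T^*$ is an
equilibrium and there is no other. \hfill$\Box$

\medskip
Once the channels and the users are sorted, (\ref{eq:WF}),
(\ref{eq:P}) and (\ref{eq:NE}) can be evaluated with running sums in
$O(nL)$ arithmetic operations and comparisons. The hierarchy found in
\cite{AAG07} can be read off from (\ref{eq:NE}): as long as the order
of the users is kept, $T^{j*}$ does not depend on the larger budgets
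$\bar T^1,\ldots,\bar T^{j-1}$.

\section{Closed form solution in terms of the multipliers}
\label{sec:closed}

Theorem~\ref{thm:main} is already a complete closed form solution. In
\cite{AAG07} the equilibrium is stated through Lagrange multipliers and
a triangular system, and we now recover that statement by substitution.

We first recall the definitions. For
$\bar\omega=(\omega^1,\ldots,\omega^L)$ with
$0<\omega^1\le\ldots\le\omega^L$, and for $j\le m\le L$, put
$$
\tau^{j,m}=\frac{1}{1-g}\Bigl(\frac{c_m}{\omega^j}
-g\sum_{k=1}^m\frac{1}{\omega^k}\Bigr),
\qquad t^m=\tau^{m,m},\qquad t^{L+1}=-\infty .
$$
(Our $\tau^{j,m}$ is $\tau^j_{L+j-m}$ in \cite{AAG07}.) The thresholds
$t^r$ and the vector $\bar\omega$ determine each other by
\begin{equation}
\label{eq:omega}
\frac{1}{\omega^1}=t^1,\qquad
\frac{1}{\omega^r}-\frac{1}{\omega^{r+1}}
=\frac{1-g}{c_r}\,(t^r-t^{r+1})\quad\mbox{for }1\le r<L,
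\end{equation}
and in particular $t^1\ge\ldots\ge t^L$. The strategies of \cite{AAG07}
are
$$
T^j_i(\bar\omega)=
\begin{cases}
(\tau^{j,m}-N_i)/c_m & \text{if } t^{m+1}\le N_i<t^m
\text{ with } j\le m\le L,\\
0 & \text{if } N_i\ge t^j .
\end{cases}
$$
By (\ref{eq:omega}),
$$
\frac{\tau^{j,m}-t^m}{c_m}
=\frac{1}{1-g}\Bigl(\frac{1}{\omega^j}-\frac{1}{\omega^m}\Bigr)
=\sum_{r=j}^{m-1}\frac{t^r-t^{r+1}}{c_r},
$$
so in all cases
\begin{equation}
\label{eq:Tomega}
T^j_i(\bar\omega)=\sum_{r=j}^L
\frac{[t^r-N_i]_+-[t^{r+1}-N_i]_+}{c_r}.
\end{equation}
The power constraints $\sum_i\pi_iT^j_i(\bar\omega)=\bar T^j$ thus
become
\begin{equation}
\label{eq:triangular}
\sum_{r=j}^L\frac{W(t^r)-W(t^{r+1})}{c_r}=\bar T^j,
\qquad j=1,\ldots,L,
\end{equation}
where $W(t^{L+1})=0$. This is the triangular system of
\cite[Lemma~4]{AAG07}.

\begin{Theorem}
\label{thm:mult}
Under the assumptions of Theorem~\ref{thm:main}, the only solution of
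(\ref{eq:triangular}) is $t^r_*=t(P^r)$, $r=1,\ldots,L$. The vector
$\bar\omega_*$ obtained from it by (\ref{eq:omega}) consists of the
Lagrange multipliers $\omega^j_*=\max_i 1/Y^j_i$ of the equilibrium,
and $T^{j*}=T^j(\bar\omega_*)$ for all $j$. User $j$ transmits on
channel $i$ if and only if $N_i<t^j_*$.
\end{Theorem}

{\it Proof.} Since (\ref{eq:inverse}) is the inverse of (\ref{eq:U}),
the system (\ref{eq:triangular}) is equivalent to the separate
equations $W(t^r)=P^r$. Lemma~\ref{lem:single} solves them.

The terms of (\ref{eq:NE}) are non-negative and their numerators add up
to $F(P^j)$. So $T^{j*}_i>0$ exactly when $N_i<t^j_*$. As
$W(t^j_*)>0$, every user transmits on channel~1, and therefore the
multiplier of user $j$ is $1/Y^j_1$. At the equilibrium we have
$Y^1_1=N_1+U^{1*}_1=t^1_*$ and, for $r<L$,
$$
Y^r_1-Y^{r+1}_1=(1-g)\bigl(T^{r*}_1-T^{(r+1)*}_1\bigr)
=\frac{1-g}{c_r}\,(t^r_*-t^{r+1}_*)\ge0 .
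$$
Hence the multipliers are positive, non-decreasing in $j$, and satisfy
(\ref{eq:omega}) with $t^r=t^r_*$. Now (\ref{eq:Tomega}) coincides with
(\ref{eq:NE}). \hfill$\Box$

\medskip
The cases of two and three users, treated in
\cite[Theorems~6 and~7]{AAG07}, take the following form. For $L=2$,
$$
T^{2*}=\frac{F\bigl((1+g)\bar T^2\bigr)}{1+g},\qquad
T^{1*}=F(\bar T^1+g\bar T^2)-gT^{2*}.
$$
For $L=3$,
\begin{gather*}
T^{3*}=\frac{F\bigl((1+2g)\bar T^3\bigr)}{1+2g},\qquad
T^{2*}=\frac{F\bigl((1+g)\bar T^2+g\bar T^3\bigr)-gT^{3*}}{1+g},\\
T^{1*}=F(\bar T^1+g\bar T^2+g\bar T^3)-gT^{2*}-gT^{3*}.
\end{gather*}

\section{Numerical examples}
\label{sec:numeric}

We use the data of \cite[Section~8]{AAG07}: $n=5$, $\pi_i=1/5$,
$N_i=1.7^{i-1}$ and $g=0.9$. The results are rounded.

{\it Three users.} The budgets $(5,1,0.5)$ give the augmented budgets
$(6.35,2.35,1.4)$ and the water levels $(10.121,5.563,4.197)$. Then
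\begin{align*}
T^{1*}&=(6.419,\ 6.169,\ 5.744,\ 4.900,\ 1.769),\\
T^{2*}&=(1.861,\ 1.611,\ 1.186,\ 0.342,\ 0),\\
T^{3*}&=(1.142,\ 0.892,\ 0.467,\ 0,\ 0),
\end{align*}
in agreement with \cite{AAG07}.

{\it Two users.} The budgets $(5,1)$ give the augmented budgets
$(5.9,1.9)$ and the water levels $(9.671,5.001)$. Then
\begin{align*}
T^{1*}&=(6.776,\ 6.408,\ 5.781,\ 4.716,\ 1.319),\\
T^{2*}&=(2.106,\ 1.737,\ 1.111,\ 0.046,\ 0).
\end{align*}
As a check, $Y^1_i=9.671$ on all channels, while $Y^2_i=9.204$ for
$i\le4$ and $Y^2_5=9.539$. For user~1 the report \cite{AAG07} lists
$(7.106,6.737,6.111,5.046,0)$ instead. That vector is not a best reply,
since it gives $Y^1_i\approx10.00$ for $i\le4$ but $Y^1_5\approx8.35$.

\section{Conclusion}

For a common crosstalk coefficient $g\in(0,1)$, a triangular change of
variables turns the symmetric water filling game with $L$ users into
$L$ independent single user problems. Existence, uniqueness and the
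closed form of the equilibrium follow together. The order of the
budgets enters the proof of Theorem~\ref{thm:main} only once, to show
that the $L$ single user solutions transform back into non-negative
powers.

\end{document}
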